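# A COMPUTATIONAL GAP FOR ANOMALY DETECTION ON PATHS AND CONNECTED CLUSTERS IN DIRECTED NETWORKS, ASSUMING ONE-WAY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a connected anomaly that can be detected in a network can also be detected efficiently. Assuming one-way functions secure against polynomial-size circuits, we show that for directed networks the answer is no. This holds even when the anomaly is a directed path in an acyclic graph, where the scan statistic is computable exactly in linear time.

The paper has two parts. In the first part, we construct explicit layered graphs in which a path must either carry the output of a pseudorandom generator or pass through statistically conspicuous pairs of locations.

In the second part, we analyze detection on these graphs. For every fixed one-parameter exponential family, including the Gaussian and Poisson models, there is a range of signal strengths in which some rule has vanishing risk, while no polynomial-size rule does asymptotically better than guessing. The endpoints of the range differ by a small absolute constant factor. For binary observations with a polynomially small baseline rate, they differ by a factor $n^c$ for a small absolute $c>0$. The results also hold in undirected graphs for connected clusters that must join two given vertex sets. We do not settle the case of unrestricted undirected clusters.

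## 1. Introduction

In network anomaly detection, each vertex reports a noisy measurement, and we must decide whether the measurements are elevated on some connected cluster. Connectivity is often directed:

- **Intrusion:** an attacker moves from a compromised host along the access rights of that host.
- **Contagion:** an infection follows contacts forward in time.
- **Contamination:** a pollutant travels downstream from its source.

In each case the cluster is reachable from one origin, and the simplest such cluster is a directed path.

Yu [21] approaches connected anomalies through optimization. That paper approximates the Elevated Mean scan statistic of truncated observations within a constant factor, and derives a polynomial-time decision rule for every undirected graph. This suggests that the computational difficulty of detection lies in maximizing the scan statistic. Paths in an acyclic graph are the natural test case, since dynamic programming optimizes over them, counts them and samples them exactly.

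We show that these abilities do not suffice. Under the basic assumption of cryptography, there are explicit acyclic graphs on which no efficient rule attains the detection boundary for paths. The lower bound allows unlimited preprocessing of the graph and knowledge of the signal strength.

The main obstacle is that paths have no memory. Two paths that meet can exchange their continuations, so a graph cannot directly impose a large system of long-range constraints. We impose the constraints statistically. Violating paths exist in our graphs, but a path with many violations is exposed by a simple test. A path that avoids this test must evaluate a pseudorandom generator, which exposes it to exhaustive search but need not expose it to any efficient rule.

### 1.1. Related Work

Arias-Castro, Candès, Helgason and Zeitouni [3] studied the detection of a directed path. They found the sharp threshold on the binary tree, where the scan attains it, and located the threshold on the planar lattice up to logarithmic factors. Chatterjee and Zeitouni [7] treated an unknown starting point. General cluster classes are studied in [1, 2], and efficient rules for connected subgraphs in [19, 21].

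Conditional computational lower bounds are known for sparse principal components [6] and submatrices [18], where the scan is itself hard to compute. Choi, Patil and Rinaldo [8] recently classified several graph-structured testing problems by the presence of a polynomial gap, under a low-degree conjecture. We know of no earlier computational lower bound for detecting a path from independent vertex observations.

We borrow several ideas. The use of convexity to make routes rigid comes from Behrend [5], Ruzsa and Szemerédi [20], and Hesse [17]. Our version uses the neighborliness of the moment curve [12]. Checking a computation by two staggered comparisons is classical [15]. The rare-event regime is that of sparse mixture detection [10]. We use a leakage lemma of Gentry and Wichs [13], and our reduction of noisy observations to a few leaked values is in the spirit of [11].

### 1.2. Structure of the Paper

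Section 2 defines the problem and states Theorems 2.3 and 2.4. Section 3 constructs the graphs. Section 4 adapts them to the noise models and gives an exhaustive decision rule. Section 5 proves that this rule succeeds and that all efficient rules fail. Section 6 discusses undirected graphs.

## 2. Problem

### 2.1. Anomaly Detection on Directed Networks

A *layered graph* has vertex set $V=V_1\sqcup\dots\sqcup V_k$, and each arc goes from some $V_i$ to $V_{i+1}$. We write $n=|V|$ and consider two classes of clusters:

- $\mathcal P$ consists of the vertex sets of directed paths with $k$ vertices.
- $\mathcal C$ consists of the sets $S$ with $|S|\ge k$ that contain a vertex from which all of $S$ is reachable inside $G[S]$.

Clearly $\mathcal P\subseteq\mathcal C$.

The observations $x_v$ are independent. Under $\mathcal H_0$ they all have law $P_0$. Under $\mathcal H_S$ they have law $P_\theta$ on $S$ and $P_0$ elsewhere. The risk of a rule $\phi$ over a class $\mathcal A$ is
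$$R_{\mathcal A,\theta}(\phi)=\mathbb P_{\mathcal H_0}(\phi=1)+\max_{S\in\mathcal A}\mathbb P_{\mathcal H_S}(\phi=0).$$

We use two noise models.

- **Exponential family.** $P_\theta(dx)=e^{\theta x-\psi(\theta)}P_0(dx)$, where $P_0$ is a fixed nondegenerate law whose moment generating function is finite near zero. This includes $\mathcal N(\theta,1)$ and $\mathrm{Pois}(e^\theta)$, the two models of [21].
- **Rare binary events.** $P_\theta=\mathrm{Bernoulli}(p+\theta)$, where $p$ may depend on $n$.

In both models $P_\theta$ is stochastically increasing in $\theta$.

### 2.2. Efficient Rules and Main Results

**Definition 2.1.** A sequence of rules is *efficient* if each rule encodes every $x_v$ separately into $n^{O(1)}$ bits, by arbitrary measurable maps, and then applies a possibly randomized Boolean circuit of size $n^{O(1)}$. The maps and the circuit may depend arbitrarily on the graph, the noise model and $\theta$.

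**Assumption 2.2.** There is a one-way function secure against polynomial-size circuits.

We use the following consequence, which is the theorem of [16] together with the standard iteration that increases the stretch [14, Section 3.3]. There is a constant $C\ge1$ and a family of generators $\{0,1\}^h\to\{0,1\}^{L}$, for $L>h$, with polynomial-time constructible circuits of size at most $Lh^C$. For every fixed $a$, all large $h$ and all $L\le h^a$, no circuit of size $h^a$ distinguishes the output on a uniform seed from a uniform string with advantage $h^{-a}$.

**Theorem 2.3.** *Under Assumption 2.2, there is a sequence of layered graphs, with $n\to\infty$ and constructible in time $n^{O(1)}$, with the following property. For every exponential family there are $\theta_-=\Theta(1/\sqrt{\log n})$ and $\theta_+=(1+10^{-6})\theta_-$ such that:*

1. *some rule has $R_{\mathcal C,\theta}\to0$, uniformly over $\theta\ge\theta_-$;*
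2. *every efficient rule has $R_{\mathcal P,\theta}\ge1-o(1)$ along every sequence $0\le\theta\le\theta_+$.*

**Theorem 2.4.** *Under Assumption 2.2, the same two conclusions hold for rare binary events, on another polynomial-time constructible sequence of layered graphs, with $p=n^{-\Theta(1)}$ and $\theta_+\ge n^c\theta_-$. Here $c>0$ is an absolute constant.*

The upper bound concerns the larger class and the lower bound the smaller one. Hence the gap holds for every class between $\mathcal P$ and $\mathcal C$.

## 3. Construction

Let $f\to\infty$ through the integers, and set
$$F=2^f,\qquad M=F^{10^4},\qquad \varepsilon=10^{-6},\qquad\gamma=\varepsilon/20 .$$
Thus $F=M^{100\varepsilon}$. All inequalities below are asserted for large $M$. Put
$$N=\lceil M^{2/3-\varepsilon}\rceil,\qquad d=\lceil2\varepsilon\log_2M\rceil,\qquad D=\lceil M^{4\gamma}\rceil,\qquad h=\lceil M^{\gamma/C}\rceil .$$

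Let $\mathrm{Gen}:\{0,1\}^h\to(\{0,1\}^d)^D$ be the generator. Take a circuit for it with gates of fan-in at most two. Number its $g$ wires in topological order, with the inputs first and copies of the outputs last. Then $g\le M^{5\gamma+o(1)}$, so
$$6g^2\le M^\varepsilon<F. \tag{3.1}$$

### 3.1. The Program

We first express the generator by a layered graph with one nonlocal constraint, namely that no label is used twice. We call its layers *stages* and its vertices *nodes*.

**Lemma 3.1.** *One can construct a layered graph $\Pi$ with $m\le6g^2$ stages and at most $2^d$ nodes per stage, as follows. The first stage is a single entry node and the last is a single exit node. There are $D$ output stages, each with one node for every value in $\{0,1\}^d$. Every other node has a label $(X,s)$, with tape $X\in\{A,B\}$ and number $1\le s\le2g^2$. Moreover:*

1. *Along any entry–exit path, the numbers on each tape form two consecutive strictly increasing runs.*
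2. *Call an entry–exit path consistent if it repeats no label. The output sequences of consistent paths are exactly the values of $\mathrm{Gen}$.*

*Proof.* We describe a procedure that guesses bits and follows a fixed schedule. The nodes of a stage are the possible contents of its memory, and the arcs are its possible transitions.

To *write* bit $\beta$ in square $j$ of tape $X$ is to visit a node labelled $(X,2j-\beta)$. To *read* $\beta$ there is to visit a node labelled $(X,2j-1+\beta)$. The two labels of a square coincide exactly when the bit read differs from the bit written.

In the first pass, for $r=h,\dots,g-1$, guess a row of $r$ bits, one at a time, and write each on both tapes. Remember the bits that feed wire $r+1$, and append the resulting gate value to the row on tape $B$. Tape $A$ now holds rows $A_h,\dots,A_{g-1}$, and tape $B$ holds rows $B_{h+1},\dots,B_g$. Row $B_{r+1}$ extends $A_r$ by one correctly evaluated gate.

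In the second pass, read $A_h$ with guessed bits. For $h<r<g$, read $A_r$ and $B_r$ alternately, using the same guess for corresponding squares. Finally read $B_g$. After each group of $d$ output bits, visit the output node for that group.

The memory never exceeds $\max(3,d)=d$ bits. Each tape has at most $g^2$ squares, and each pass visits them in increasing order. This gives the size bounds and (1). A path is consistent exactly when every read is correct. This forces $A_r=B_r$ for $h<r<g$, so $B_g$ is the evaluation of the circuit on the seed $A_h$. Every seed gives such a path. □

The stages that are not output stages are called *control stages*.

### 3.2. States and Views

A path will carry a state, of which each node of $\Pi$ sees a part.

Let $F_A=F^2$ and $F_B=F$. A *context* for tape $X$ is a pair
$$(a,\omega)\in(\mathbb Z/F_X^{10}\mathbb Z)^4\times\mathbb F_{F_X}^2,\qquad \omega=(\omega',\omega'').$$
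Identify $\omega$ with an integer $\hat\omega\in[0,F_X^2)$, and let $\Gamma(\omega)=(\hat\omega,\hat\omega^2,\hat\omega^3,\hat\omega^4)$. By (3.1), we may also regard the numbers $s\le 2g^2$ as distinct field elements. Define
$$\pi_s(a,\omega)=\big(a+s\Gamma(\omega),\ \omega'+s\omega''\big),$$
where $s$ is an integer in the first component and a field element in the second. Each $\pi_s$ is $F_X$-to-one. For $s\ne s'$, the values of $\pi_s$ and $\pi_{s'}$ determine $\omega$, and then $a$.

There are $F^{126}$ pairs of contexts $\sigma=(\sigma_A,\sigma_B)$. Put $T=756f$. Assign to these pairs codewords $\kappa(\sigma)\in\{0,1\}^T$ at mutual Hamming distance at least $T/4$. The greedy Gilbert–Varshamov construction does so in time $M^{O(1)}$, because $1-H_2(1/4)>1/6$, where $H_2$ is the binary entropy.

A *state* is a triple $\tau=(b,z,\sigma)$, where $b\in\{0,1\}^{8362f}$ and $z=(z_{i,0},z_{i,1})_{i\le T}\in\{0,1\}^{2T}$. There are exactly $M$ states. The *view* $W_\nu(\tau)$ at a node $\nu$ is defined as follows.

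| Node $\nu$ | View $W_\nu(\tau)$ |
|---|---|
| entry | $b,\ \sigma,\ (z_{i,\kappa_i(\sigma)})_{i\le T}$ |
| exit | $b,\ \sigma,\ (z_{i,1-\kappa_i(\sigma)})_{i\le T}$ |
| label $(A,s)$ | $b,\ z,\ \pi_s(\sigma_A),\ \sigma_B$ |
| label $(B,s)$ | $b,\ z,\ \sigma_A,\ \pi_s(\sigma_B)$ |
| output | $\tau$ |

**Lemma 3.2.** *For uniform $\tau$, each value of a view has probability at most $M^{-0.92}$. The views at any two distinct nodes determine $\tau$, unless the nodes have the same label.*

*Proof.* Every fiber of a view has size at most $2^T=M^{0.0756}$.

For the second claim, an output view determines $\tau$ by itself. The entry and exit views give $\sigma$ and complementary halves of $z$. Either of them together with a tape view gives both $\sigma$ and $z$. Views on different tapes give $z$ and both contexts. So do views on one tape with different numbers, by the property of $\pi_s$. All views give $b$. □

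A *site* is a pair $(\nu,\xi)$, where $\xi$ is a value of $W_\nu$. For every arc $\nu\to\nu'$ of $\Pi$ and every state $\tau$, draw an arc
$$(\nu,W_\nu(\tau))\to(\nu',W_{\nu'}(\tau)),$$
and call $\tau$ a *witness* of this arc.

A *route* is a directed path of sites from the first stage to the last. It is *honest* if it has the form $(\nu_i,W_{\nu_i}(\tau))_{i\le m}$ for a single state $\tau$ and a consistent path $(\nu_i)$.

A pair of sites $(\nu,W_\nu(\tau))$, $(\nu',W_{\nu'}(\tau'))$ in different stages is *suspicious* if it arises in one of these ways:

- **(S1)** $\nu$ is the entry and $\nu'$ is the exit, and $\tau,\tau'$ have the same $b,z$ but different $\sigma$.
- **(S2)** $\nu,\nu'$ have the same label on tape $B$, and $\tau=\tau'$.
- **(S3)** $\nu,\nu'$ have the same label on tape $A$, the states agree except possibly in $\sigma_B$, and $\pi_s(\sigma_B)=\pi_s(\sigma'_B)$ for some $s\le2g^2$.

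The next lemma is the combinatorial core of the paper. Any two sites of an honest route range over $M$ possibilities as $\tau$ varies, whereas suspicious pairs are polynomially fewer.

**Lemma 3.3.** *There are at most $5M^{1-93\varepsilon}$ suspicious pairs. Every route is honest or contains a suspicious pair.*

*Proof.* We first count. In (S1), the two views read the same bit of $z$ at every coordinate where the codewords differ. The number of such pairs is therefore at most
$$M\cdot F^{126}\cdot2^{-T/4}=MF^{-63}.$$
For given nodes, (S2) has $M/F$ pairs, and (S3) has at most $(M/F^2)\cdot2g^2F$. Since $\Pi$ has at most $2M^{3\varepsilon}$ nodes, the total is at most $5M^{1+7\varepsilon}/F=5M^{1-93\varepsilon}$.

Now take a route and choose a witness for each of its arcs. Consecutive witnesses have the same view at their common node. So $b$ and $z$ never change, and $\sigma_X$ can change only at nodes of tape $X$. If the first and last witnesses have different $\sigma$, then (S1) applies. Assume they have the same $\sigma$.

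Fix a tape $X$, and let its numbers along the route be
$$s_1<\dots<s_j,\qquad s_{j+1}<\dots<s_r.$$
Let $(a_i,\omega_i)$ be its context after the $i$th visit, with $i=0$ denoting the initial context. Then
$$\pi_{s_i}(a_{i-1},\omega_{i-1})=\pi_{s_i}(a_i,\omega_i),\qquad (a_r,\omega_r)=(a_0,\omega_0). \tag{3.2}$$
Summing the first components gives
$$\sum_{i=1}^r s_i\big(\Gamma(\omega_{i-1})-\Gamma(\omega_i)\big)\equiv0\pmod{F_X^{10}}.$$
By (3.1), each coordinate of this sum has absolute value less than $F_X^{10}$, so the sum vanishes over the integers. It follows that $\sum_i s_i\big(Q(\hat\omega_{i-1})-Q(\hat\omega_i)\big)=0$ for every real polynomial $Q$ of degree at most four.

Choose $Q(t)=(t-\hat\omega_0)^2(t-\hat\omega_j)^2$. Summation by parts gives
$$\sum_{i=1}^{r-1}(s_{i+1}-s_i)\,Q(\hat\omega_i)=0 .$$
The term $i=j$ vanishes, every other coefficient is positive, and $Q\ge0$. Hence $\omega_i\in\{\omega_0,\omega_j\}$ for all $i$.

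Call visit $i$ a *switch* if $\omega_i\ne\omega_{i-1}$. By (3.2), the context is unchanged at every other visit. If there is a switch, then $\omega_0\neq\omega_j$, so each run contains one. The number $s$ of any switch satisfies
$$\omega_0'+s\omega_0''=\omega_j'+s\omega_j'',$$
which has at most one solution. Thus each tape has either no switch or exactly two, and two switches have the same label. In either case, any two contexts used on that tape have a common image under some $\pi_s$.

There are three cases.

- If tape $A$ switches, take the witness just after its first switch and the witness just before its second. They have the same $\sigma_A$, so the two switching sites satisfy (S3).
- If only tape $B$ switches, the same choice gives (S2).
- If neither switches, the state is constant. A repeated label then gives (S2) or (S3), and otherwise the route is honest. □

### 3.3. The Graph

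A *block* is a layered graph with at most $M^2$ vertices. A *crossing* of a block is a directed path from its first layer to its last. Section 4 specifies a control block, an output block and a number $\bar\chi\in[1,M^{1/4}]$ for each noise model.

To form a *unit*, replace each site by a control block or an output block, according to its stage. For every arc between sites, join the last layer of the first block completely to the first layer of the second. A unit has at most $M^4$ vertices. A directed path through a unit crosses exactly the blocks of one route.

The graph $G$ consists of $N$ units in series, each followed by $M^5$ *padding layers*. Let $k$ be the total number of layers. Each padding layer has
$$U=\lceil k\bar\chi\log_2M\rceil$$
vertices, and is completely joined to its neighboring layers in the forward direction. Every layer has at most $U$ vertices. We have $M^5\le k\le M^6$ and $n\le M^{13}$, and the construction takes time $n^{O(1)}$.

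## 4. Anomaly Detection

### 4.1. Blocks for the Two Noise Models

We use a multilinear form of the inequality of von Bahr and Esseen [4].

**Lemma 4.1.** *Let $Y_1,Y_2,\dots$ be finitely many independent centered random variables, and let $1<r\le2$. For real coefficients $c_A$,*
$$\mathbb E\Big|\sum_Ac_A\prod_{i\in A}Y_i\Big|^r\le\sum_A|c_A|^r\prod_{i\in A}2\,\mathbb E|Y_i|^r .$$

*Proof.* The derivative of $|x|^r$ is Hölder continuous with exponent $r-1$ and constant at most $2r$. Hence
$$|x+y|^r\le|x|^r+r\,\mathrm{sgn}(x)|x|^{r-1}y+2|y|^r.$$
Write the polynomial as $Z'+Y_1Z''$, where $Z'$ and $Z''$ do not involve $Y_1$. Taking expectations bounds its $r$th absolute moment by $\mathbb E|Z'|^r+2\,\mathbb E|Y_1|^r\,\mathbb E|Z''|^r$. Now induct on the number of variables. □

For a block, let $K$ be the likelihood ratio of its observations when a uniformly random crossing is anomalous, and put $Y=K-1$. We write $\mathbb E_0$ for expectation under the null.

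**Lemma 4.2.** *In each noise model, one can choose the blocks, $\bar\chi$, and parameters $\theta_\pm$ as in the corresponding theorem, so that the following hold.*

*For $0\le\theta\le\theta_+$:*

- **(B1)** *A control block has $\mathbb E_0|Y|\le M^{-1/20}$, $\mathbb E_0|Y|^{5/3}\le M^{-\varepsilon}$ and $\mathbb E_0Y^2\le M^{1/4}$.*
- **(B2)** *An output block has $\mathbb E_0Y^2\le8$. Also $\chi^2(P_\theta\|P_0)\le\bar\chi$.*

*For $\theta=\theta_-$, there are increasing events as follows:*

- **(B3)** *A control block raises an alarm with probability at most $M^{-5/6+15\varepsilon}$ under the null, and at least $M^{-1/3+2\varepsilon}$ if any given crossing is anomalous.*
- **(B4)** *An output block is flagged with some probability $p_1$ under the null, and with probability at least $p_1+M^{-\gamma}/3$ if any given crossing is anomalous.*
- **(B5)** *A vertex is marked with probability $p_0$ under $P_0$ and $p_0+\Delta$ under $P_{\theta_-}$, where $\Delta\ge M^{-1/2}$ and $\Delta^2/p_0\ge\bar\chi M^{-2\gamma}/2$.*

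*Proof.* **Exponential family.** An affine change of variable only rescales $\theta$, so assume that $P_0$ has mean $0$ and variance $1$. Then $\psi(\theta)=(1+o(1))\theta^2/2$ as $\theta\to0$. Set
$$\ell=(\log_2M)^2,\quad R=\lceil M^{5/4+3\varepsilon}\rceil,\quad\theta_+=\sqrt{\frac{3\ln M}{2\ell}},\quad\theta_-=\frac{\theta_+}{1+\varepsilon},\quad\bar\chi=1 .$$
A control block consists of $R$ disjoint directed paths with $\ell$ vertices each. An output block is one vertex.

The likelihood ratio $L$ of one of these paths satisfies
$$\mathbb E_0L^r=e^{\ell(\psi(r\theta)-r\psi(\theta))}\le M^{\frac34r(r-1)+o(1)}.$$
By Lemma 4.1, $\mathbb E_0|Y|^r\le4R^{1-r}\,\mathbb E_0L^r$. For $r=4/3,\ 5/3,\ 2$, this is at most
$$M^{-1/12+o(1)},\qquad M^{-2\varepsilon+o(1)},\qquad M^{1/4-3\varepsilon+o(1)},$$
respectively. The first bound implies $\mathbb E_0|Y|\le M^{-1/16+o(1)}$, so (B1) holds. Condition (B2) holds because $\theta_+\to0$.

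For (B3), put $w=\frac34(1+\varepsilon)^{-2}$ and $\sqrt t=\sqrt w+\sqrt{1/3-3\varepsilon}$. Then $\sqrt t\ge\sqrt{25/12}\,(1-2.6\varepsilon)$, so $t\ge25/12-11\varepsilon$. Raise an alarm if one of the $R$ paths has sum at least $\sqrt{2t\ell\ln M}$.

The moderate deviation theorem [9, Theorem 3.7.1] says that a sum of $\ell$ independent null variables exceeds $x\sqrt\ell$ with probability $e^{-(1+o(1))x^2/2}$ when $1\ll x\ll\sqrt\ell$. So one path reaches the threshold with null probability $M^{-t+o(1)}$. A union bound gives a null alarm probability of at most $M^{-5/6+14\varepsilon+o(1)}$.

When a path reaches the threshold, its likelihood ratio at $\theta_-$ is at least $M^{2\sqrt{wt}-w+o(1)}$. An anomalous path therefore reaches it with probability at least
$$M^{-(\sqrt t-\sqrt w)^2+o(1)}=M^{-1/3+3\varepsilon+o(1)}.$$

For (B4) and (B5), use the event $\{x>0\}$. Its probability has derivative $\mathbb E_0[x\mathbf 1_{x>0}]>0$ at $\theta=0$. Hence $\Delta=\Theta(\theta_-)=M^{-o(1)}$, which suffices.

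**Rare binary events.** Set
$$p=M^{-5/6+12\varepsilon},\qquad\theta_+=M^{-1/3+3\varepsilon},\qquad\theta_-=\theta_+M^{-\gamma},\qquad\bar\chi=2\theta_+^2/p .$$
Then $\theta_+/\theta_-\ge n^{\gamma/13}$.

A control block is one vertex. It has $\mathbb E_0|Y|^r\le2\theta_+^rp^{1-r}$ for $1\le r\le2$, which gives (B1) and $\chi^2(P_\theta\|P_0)\le\bar\chi$. The event $\{x=1\}$ gives (B3) and (B5).

An output block has $\ell'=\lceil1/\theta_+\rceil$ layers of $R'=\lceil\theta_+/p\rceil$ vertices, with consecutive layers completely joined. Then
$$\mathbb E_0K^2\le(1+\bar\chi/R')^{\ell'}\le e^2+o(1),$$
which completes (B2). Flag the block if some observation equals $1$. Under the null it is unflagged with probability $e^{-1}+o(1)$. An anomalous crossing multiplies this probability by
$$\big(1-\theta_-/(1-p)\big)^{\ell'}=1-(1+o(1))M^{-\gamma}.$$
This proves (B4). □

### 4.2. Decision Rule

Let $H=\lfloor kM^{-3\gamma}\rfloor$. The rule $\phi^*$ rejects $\mathcal H_0$ if any of the following tests does.

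1. **Window test.** In some $H$ consecutive layers, the number of marked vertices exceeds its null mean by at least $k\Delta/2$.
2. **Pair test.** In some unit, both blocks of a suspicious pair raise alarms.
3. **Seed test.** For some unit, state $\tau$ and seed, at least $D(p_1+M^{-\gamma}/6)$ of the $D$ output blocks specified by $\tau$ and $\mathrm{Gen}(\text{seed})$ are flagged.

Only the third test takes superpolynomial time.

## 5. Analysis of Separability

From here on we use only Lemma 4.2 and stochastic monotonicity. Propositions 5.1 and 5.4 therefore prove both main theorems.

### 5.1. The Exhaustive Rule Separates the Hypotheses

**Proposition 5.1.** *$R_{\mathcal C,\theta}(\phi^*)\to0$, uniformly over $\theta\ge\theta_-$.*

*Proof.* **Null hypothesis.** By (B5), the count in a window has variance at most
$$HUp_0\le4(k\Delta)^2M^{-\gamma}\log_2M,$$
and $k\Delta\ge M$. By Bernstein's inequality, each of the at most $k$ windows rejects with probability at most $\exp(-M^{\gamma-o(1)})$.

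The two blocks of a suspicious pair are disjoint. By Lemma 3.3 and (B3), the pair test rejects with probability at most
$$N\cdot5M^{1-93\varepsilon}\cdot M^{-5/3+30\varepsilon}=O(M^{-64\varepsilon}).$$

By Hoeffding's inequality, the seed test rejects with probability at most $NM2^h\exp(-DM^{-2\gamma}/18)$. This tends to zero, since $h\le2M^\gamma$ and $D\ge M^{4\gamma}$.

**Alternative hypothesis.** The rejection region is increasing. We may therefore take $\theta=\theta_-$ and disregard the signal on any vertices we choose. Fix $S\in\mathcal C$.

Suppose that $S$ lies within $H$ consecutive layers, and retain $k$ of its vertices. The mean count in that window rises by $k\Delta$, and its variance is at most $HUp_0+k\Delta=o((k\Delta)^2)$. The window test rejects with probability $1-o(1)$.

Otherwise $S$ contains a directed path spanning more than $H$ layers. This path passes through at least $HN/k-2\ge M^{2/3-2\varepsilon}$ entire units.

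If its route through one of these units is honest, then the seed test rejects with probability $1-o(1)$, by Lemma 3.1, (B4) and Hoeffding's inequality.

If none is honest, Lemma 3.3 gives in each of these units a suspicious pair whose two blocks are crossed. Independently across units, both raise alarms with probability at least $M^{-2/3+4\varepsilon}$. The pair test then fails with probability at most $\exp(-M^{2\varepsilon})$. □

### 5.2. Efficient Rules Do Not

Choose a random path $S\in\mathcal P$ as follows. Independently in each unit, draw a uniform state $\tau$ and a uniform seed, follow their honest route, and take a uniform crossing of each block on it. In each padding layer take a uniform vertex.

Let $\nu_i$ be the program node at stage $i$ and $c_i=(\nu_i,W_{\nu_i}(\tau))$ its site. Let $\mathcal J$ and $\mathcal O$ be the sets of control and output stages. Relative to the null, the observations of one unit have density
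$$\Lambda=\mathbb E_{\tau,\text{seed}}\prod_iK_{c_i}=\sum_{J\subseteq\mathcal J}\Lambda_J,\qquad
\Lambda_J=\mathbb E_{\tau,\text{seed}}\prod_{i\in J}Y_{c_i}\prod_{i\in\mathcal O}K_{c_i}. \tag{5.1}$$
All norms below are taken under the null, where the variables $Y_c$ are independent and centered. By (B1) and $m\le M^\varepsilon$,
$$\sum_{|J|>20}\|\Lambda_J\|_1\le\sum_{j>20}(mM^{-1/20})^j\le 2/M. \tag{5.2}$$

We cannot simply replace the generator's output by a uniform string, because the control nodes also depend on the seed. However, $\Lambda_J$ depends on the seed only through $y=\mathrm{Gen}(\text{seed})$ and $\nu_J=(\nu_i)_{i\in J}$. For $|J|\le20$, the set $\Omega_J$ of possible values of $\nu_J$ has size at most $2^{20d}\le M$. The following form of the Gentry–Wichs lemma [13] handles this leakage.

**Lemma 5.2.** *Fix $a$. For large $M$ and each $J\subseteq\mathcal J$ with $|J|\le20$, there is a random pair $(u,\nu_J^*)$, with $u$ uniform in $(\{0,1\}^d)^D$ and $\nu_J^*\in\Omega_J$, that no circuit of size $M^a$ distinguishes from $(y,\nu_J)$ with advantage greater than $M^{-2}$.*

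*Proof.* Suppose not, and put $\zeta=M^{-2}$. The candidate laws form a compact convex set. By the minimax theorem, some mixture of such circuits and their negations has acceptance probability on $(y,\nu_J)$ exceeding that on every candidate by more than $\zeta$.

By Hoeffding's inequality and a union bound, some average $B$ of $M^{O(1)}$ circuits approximates this mixture within $\zeta/4$ on every input. Set $B^*(v)=\max_{\nu\in\Omega_J}B(v,\nu)$. Using the candidate that selects a maximizer, we get
$$\mathbb EB^*(y)-\mathbb EB^*(u)\ge\zeta/2.$$
Some threshold of $B^*$ is then a circuit of size $M^{O(1)}$ that distinguishes $y$ from $u$ with advantage at least $\zeta/2$. Since $M=h^{O(1)}$, this contradicts the security of the generator. □

Define $\Lambda_J^*$ as in (5.1), with $(u,\nu_J^*)$ in place of $(y,\nu_J)$ and with $\tau$ independent and uniform. Put
$$\Lambda^*=\sum_{|J|\le20}\Lambda_J^*.$$
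The laws chosen for different $J$ need not be compatible, so $\Lambda^*$ may take negative values. It has null mean $1$, and we treat it as a signed density.

**Lemma 5.3.** *For $0\le\theta\le\theta_+$, we have $\|\Lambda^*\|_1^N\to1$ and $\|(\Lambda^*)^{\otimes N}-1\|_1\to0$.*

*Proof.* Expanding $K=1+Y$ at the output stages gives
$$\Lambda^*=1+\sum_{I}\sum_AP_I(A)\prod_{c\in A}Y_c .$$
Here $I$ ranges over the nonempty sets of stages with $|I\cap\mathcal J|\le20$, and $P_I$ is the law of $\{c_i:i\in I\}$ under $(\tau,u,\nu^*_{I\cap\mathcal J})$. Write the sum as $Z_1+Z_2$, where $Z_1$ collects the terms in which $I$ is a single control stage.

By Lemma 3.2 and (B1),
$$\mathbb E_0Z_1^2\le m\,M^{-0.92}M^{1/4}\le M^{-2/3}.$$

For every other $I$, a set $A$ of positive probability determines $\tau$. This follows from Lemma 3.2, because members of $\Omega_J$ repeat no label and an output view is all of $\tau$. The set $A$ also determines $|I\cap\mathcal O|$ of the $d$-bit groups of $u$. Hence
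$$\max_AP_I(A)\le M^{-1}2^{-d|I\cap\mathcal O|}.$$
Apply Lemma 4.1 with $r=5/3$, and use $\sum_AP_I(A)^{5/3}\le\max_AP_I(A)^{2/3}$. By (B1) and (B2),
$$\mathbb E_0|Z_2|^{5/3}\le M^{-2/3}\,(1+2M^{-\varepsilon})^{|\mathcal J|}\,(1+16\cdot2^{-2d/3})^{|\mathcal O|}=O(M^{-2/3}),$$
since $m\le M^\varepsilon$ and $2^d\ge M^{2\varepsilon}$.

Let $Z_3$ be $Z_2\mathbf 1_{|Z_2|\le1}$ minus its mean. Since $Z_2$ is centered,
$$\mathbb E_0Z_3^2\le\mathbb E_0|Z_2|^{5/3},\qquad\|Z_2-Z_3\|_1\le2\,\mathbb E_0|Z_2|^{5/3}.$$
Thus $\Lambda^\circ=1+Z_1+Z_3$ has mean $1$ and variance $O(M^{-2/3})$, and $\|\Lambda^*-\Lambda^\circ\|_1=O(M^{-2/3})$. In particular, both functions have $L^1$ norm $1+O(M^{-2/3})$.

Since $NM^{-2/3}\to0$, the first claim follows. Also
$$\|(\Lambda^\circ)^{\otimes N}-1\|_2^2=(1+O(M^{-2/3}))^N-1\to0.$$
Replacing one factor at a time gives $\|(\Lambda^*)^{\otimes N}-(\Lambda^\circ)^{\otimes N}\|_1=O(NM^{-2/3})\to0$, which proves the second claim. □

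**Proposition 5.4.** *Let $0\le\theta\le\theta_+$, and let $S$ be the random path above. Every efficient rule $\phi$ satisfies*
$$\mathbb E_S\,\mathbb P_{\mathcal H_S}(\phi=1)-\mathbb P_{\mathcal H_0}(\phi=1)\to0 .$$
*Consequently, $R_{\mathcal P,\theta}(\phi)\ge1-o(1)$.*

*Proof.* By fixing its random bits so as to maximize the absolute advantage, we may assume that $\phi$ is deterministic. Let $\phi'$ be obtained from $\phi$ by fixing arbitrary observations outside one unit. We claim that, if $a$ in Lemma 5.2 is large enough in terms of the polynomial size bound for $\phi$, then
$$|\mathbb E_0[\phi'(\Lambda-\Lambda^*)]|\le3/M. \tag{5.3}$$

Fix $J$ with $|J|\le20$, and expand $Y=K-1$ in (5.1). This writes $\Lambda_J$ as a signed sum of at most $2^{20}$ probability densities, one for each $J'\subseteq J$. In the experiment for $J'$, exactly the blocks $c_i$ with $i\in J'\cup\mathcal O$ have an anomalous crossing.

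To generate that experiment, first draw $\tau$, and draw for every block one null sample and one sample with a random anomalous crossing. Then use $(y,\nu_J)$ to select between the two samples in each block. The preliminary draws are independent of $(y,\nu_J)$. Once they are fixed and their encodings are hard-wired, the selection followed by $\phi'$ is a circuit of size at most $M^a$ in $(y,\nu_J)$.

The same circuit applied to $(u,\nu_J^*)$ gives the corresponding term of $\Lambda_J^*$. So Lemma 5.2 yields
$$|\mathbb E_0[\phi'(\Lambda_J-\Lambda_J^*)]|\le2^{20}M^{-2}.$$
There are at most $(m+1)^{20}\le M^{1/2}$ such sets $J$. Together with (5.2), this proves (5.3).

The density of all the observations is $\Lambda^{\otimes N}\otimes\Lambda_{\rm pad}$, where $\Lambda_{\rm pad}$ is the density on the padding. Replace $\Lambda$ by $\Lambda^*$ one unit at a time. At each step, the product of the other factors has $L^1$ norm at most $2$ by Lemma 5.3. By (5.3), the integral of $\phi$ changes by at most $6/M$ per step, and so by $o(1)$ in total.

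Finally, (B2) gives
$$\mathbb E_0\Lambda_{\rm pad}^2\le(1+\bar\chi/U)^k\le e^{1/\log_2M}\to1 .$$
With Lemma 5.3, this shows that $(\Lambda^*)^{\otimes N}\otimes\Lambda_{\rm pad}$ tends to $1$ in $L^1$. The integral of $\phi$ against it is therefore $\mathbb P_{\mathcal H_0}(\phi=1)+o(1)$. The risk bound follows because the maximum over $S$ is at least the average. □

This completes the proofs of Theorems 2.3 and 2.4.

## 6. Discussion

The theorems have an undirected form.

**Corollary 6.1.** *Under Assumption 2.2, the gaps of Theorems 2.3 and 2.4 hold in undirected graphs for the class of connected induced subgraphs of size at most $k$ that meet each of two given vertex sets.*

*Proof.* Forget the orientations, and take the sets $V_1$ and $V_k$. A connected set that meets both must meet every layer. If it has at most $k$ vertices, it has exactly one in each layer, and consecutive ones are adjacent. So the class is exactly $\mathcal P$. □

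Our proof does not cover all connected subgraphs of an undirected graph, which is the class studied in [21]. Such a cluster may move backward through a unit. Its tape numbers then need not form two increasing runs, and the proof of Lemma 3.3 fails.

The proof shows that the least detectable anomalies can be highly structured. A path that wanders freely through the units eventually produces suspicious pairs. The path that defeats every efficient rule keeps one state per unit and evaluates a circuit. The scan over $\mathcal P$ and the likelihood ratio of any Markov prior on $\mathcal P$ are both computed by dynamic programming. Implemented with polynomially many bits of precision, they give efficient rules, so they are powerless throughout $[\theta_-,\theta_+]$.

## 7. Conclusion

Assuming one-way functions, the detection boundary for paths and connected clusters in directed networks cannot always be attained efficiently, even when the scan statistic is easy to compute. Table 1 compares this with earlier work.

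| Work | Clusters | Computing the scan | Result |
|---|---|---|---|
| [3] | paths in a binary tree | linear time | the scan attains the sharp Gaussian threshold |
| [21] | undirected connected sets | constant-factor approximation on truncated data | efficient separability bound |
| [18] | submatrices | NP-hard | polynomial gap, assuming planted clique hardness |
| Theorem 2.3 | directed paths | linear time | constant-factor gap for every fixed exponential family, assuming one-way functions |
| Theorem 2.4 | directed paths | linear time | polynomial gap for rare binary events, assuming one-way functions |

*Table 1. Computation and separability.*

We close with three questions.

- Is there a gap for unrestricted connected subgraphs of undirected graphs?
- Our constants are very small and have not been optimized. What is the largest possible gap in the Gaussian model?
- Can the gap be unbounded in the Poisson model with unit baseline?
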